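\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\density}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trnorm}[1]{\left\| #1 \right\|_{\mathrm{tr}}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\support}{{\mathrm{supp}}}
\newcommand{\complexi}{{\mathrm{i}}}
\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\cE}{{\mathcal E}}
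\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\sD}{{\mathsf D}}
\newcommand{\sS}{{\mathsf S}}
\newcommand{\sM}{{\mathsf S}_{\mathrm M}}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\rI}{{\mathrm I}}
\newcommand{\rD}{{\mathrm D}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\eps}{\varepsilon}

\title{{\bf The Quantum Substate Theorem\\ by a single projective measurement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\rho,\sigma$ be finite dimensional quantum states, with the support
of $\rho$ contained in that of $\sigma$. The Quantum Substate Theorem
provides a state close to $\rho$ that is dominated by a multiple of
$\sigma$, the multiple being bounded in terms of the error and the
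observational divergence. In the classical case, this state is $\rho$
conditioned on an event. We show that conditioning also suffices in the
quantum case: the state may be taken proportional to $P\rho P$ for an
orthogonal projection $P$. In every dimension, this costs a factor of at
most $4$ over the bound of Jain and Nayak, and some loss is unavoidable.
With a factor of $16$, the projections for all values of the error are
spectral projections of one observable. Averaged over a uniformly random
error, measured in fidelity, this observable comes within $9$ bits of the
smooth relative min-entropy of the given pair. To prove this, we show that
the average of smooth relative min-entropy over the error equals the
measured relative entropy up to an additive constant, and we determine the
optimal constants.
\end{abstract}

\section{Substates by conditioning}
\label{sec-intro}

Throughout, $\cH$ is a finite dimensional Hilbert space, $\rD(\cH)$ is the
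set of quantum states on it, and $\rho,\sigma\in\rD(\cH)$ satisfy
$\support(\rho)\subseteq\support(\sigma)$. A \emph{test\/} is an operator
$M$ with $0\preceq M\preceq\rI$. Projections are orthogonal, and $\log$ is
to base $2$. For Hermitian $H$, we write $H_+$ for the positive part, and
$\set{H\le t}$ and $\set{H>t}$ for the spectral projections. The fidelity
of two positive semi-definite operators is
$\sF(\rho,\tau)\defeq\trnorm{\sqrt\rho\sqrt\tau}^2$.

The relative min-entropy $\sS_\infty(\rho\|\sigma)$, also called
max-relative entropy, is the least $c$ with $\rho\preceq2^c\sigma$. Its
smooth version is
\[
\sS^\eps_\infty(\rho\|\sigma)\quad\defeq\quad
\min\set{\sS_\infty(\rho'\|\sigma)\;:\;\rho'\in\rD(\cH),\
\sF(\rho,\rho')\ge1-\eps}\enspace.
\]
We compare it with two quantities defined through measurements.

\begin{definition}
The \emph{observational divergence\/} and the \emph{measured relative
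entropy\/} are
\[
\sD(\rho\|\sigma)\defeq\sup_M\;(\tr M\rho)\log\frac{\tr M\rho}{\tr M\sigma}
\enspace,\qquad
\sM(\rho\|\sigma)\defeq\sup_{(M_i)}\;\sum_i(\tr M_i\rho)
\log\frac{\tr M_i\rho}{\tr M_i\sigma}\enspace,
\]
where $M$ ranges over tests and $(M_i)$ over POVMs. Outcomes that have
probability zero under $\rho$ contribute zero.
\end{definition}
We have $\sD\le\sM+1$, and $\sM$ is at most the relative entropy
$\sS(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. The Quantum Substate
Theorem of Jain, Radhakrishnan, and Sen~\cite{JRS02,JRS09}, as sharpened by
Jain and Nayak~\cite{JN12}, is the inequality
\begin{equation}
\label{eq-jn}
\sS^\eps_\infty(\rho\|\sigma)\quad\le\quad
\frac{\sD(\rho\|\sigma)}{\eps}+\log\frac1{1-\eps}\enspace.
\end{equation}

For probability distributions, the proof also identifies the nearby state.
We condition $\rho$ on the event that the likelihood ratio $\rho/\sigma$ is
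at most $2^{\sD(\rho\|\sigma)/\eps}$. The quantum counterpart of
conditioning is
\[
\rho_P\quad\defeq\quad\frac{P\rho P}{\tr P\rho}\enspace,
\]
the state left by the outcome $P$ of a projective measurement. Since
$\sqrt\rho\,P\rho P\sqrt\rho=(\sqrt\rho\,P\sqrt\rho)^2$, we have
$\sF(\rho,\rho_P)=\tr P\rho$. Such states appear midway through the proof
of~\eqref{eq-jn}. For each operator $M\succeq0$, Jain and
Nayak~\cite[Lemma~5]{JN12} find a projection $P$, depending on $M$, for
which $\tr M\rho_P$ is bounded in terms of $\tr M\sigma$. They remove the
dependence on $M$ by duality, and the projection is lost in this step, as
the states $\rho_P$ do not form a convex set. We ask whether one projection
works for all $M$ at once. That is, \emph{can the state in the Quantum
Substate Theorem be obtained by conditioning?}

The Neyman--Pearson projection $P=\set{\rho-\lambda\sigma\le0}$ gives only
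$P\rho P\preceq\lambda P\sigma P$, whereas we need $\sigma$ itself on the
right. The standard way to achieve this is by
pinching~\cite{HP91,TH13}. It loses a factor equal to the number of
distinct eigenvalues of $\sigma$ or, after rounding, a factor of the order
of the logarithm of its condition number. Neither is bounded in terms of
$\sD$ and $\eps$. Related projections occur in the asymptotic theory of
relative typical subspaces~\cite{BS04}, and in the ``projector smoothing''
of Sen~\cite{Sen24}, which applies to the operator norm after the states
have been flattened. The dimension-free bounds known to us use either
minimax duality~\cite{JRS09,JN12,ABJT19} or conjugation of $\rho$ by a
general contraction~\cite{DR09,RLD25}. By the latter method, Regula, Lami,
and Datta~\cite[Theorem~12]{RLD25} obtain a tight comparison with
hypothesis testing, which removes the last term in~\eqref{eq-jn}. These
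methods do not yield a projection.

We answer the question in the affirmative.
\begin{theorem}
\label{thm-projective}
Let $\rho,\sigma\in\rD(\cH)$ with
$\support(\rho)\subseteq\support(\sigma)$, and let $\eps\in(0,1)$. There is
a projection $P$ on $\cH$ such that $\tr P\rho\ge1-\eps$ and
$P\rho P\preceq\kappa\sigma$, where
\[
\kappa\quad=\quad\min\set{\,4\cdot2^{\sD(\rho\|\sigma)/\eps},\quad
\frac1\eps\cdot2^{\sD(\rho\|\sigma)/\eps},\quad
2^{(\sM(\rho\|\sigma)+1)/\eps}\,}\enspace.
\]
In particular, $\sF(\rho,\rho_P)\ge1-\eps$ and
$\rho_P\preceq\frac{\kappa}{1-\eps}\,\sigma$.
\end{theorem}
Conditioning thus costs at most two bits over~\eqref{eq-jn}. It costs
nothing in the commonly used form of~\eqref{eq-jn} that has $\sS+1$ in
place of $\sD$. The bound~\eqref{eq-jn} itself can fail for conditioned
states (Proposition~\ref{prop-limits}).

The last two bounds in Theorem~\ref{thm-projective} come from a matrix
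analogue of the Hahn decomposition. Two measures split their sample space
into a part where the first is smaller and a part where the second is
smaller. For matrices, one of these comparisons can be made in the L\"owner
order and the other between eigenvalues, with no loss in either.
\begin{theorem}
\label{thm-hahn}
For any $A,B\succeq0$ on $\cH$, there are projections $P$ and $Q=\rI-P$
such that
\[
PAP\preceq B\qquad\text{and}\qquad\lambda_i(QBQ)\le\lambda_i(A)
\quad\text{for all }i\enspace,
\]
where $\lambda_i$ denotes the $i$th largest eigenvalue. In particular,
$\tr QB\le\tr A$.
\end{theorem}

The classical events for different values of $\eps$ are sublevel sets of one
function. Up to a constant factor, this feature also carries over.
\begin{theorem}
\label{thm-observable}
Let $\rho,\sigma\in\rD(\cH)$ with
$\support(\rho)\subseteq\support(\sigma)$. There is an operator
$L\succeq0$ on $\cH$, with spectral projections $P_t\defeq\set{L\le t}$,
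such that
\begin{enumerate}
\item[(a)] $P_t\,\rho\,P_t\preceq16\,t\,\sigma$ for all $t\ge0$;
\item[(b)] $\tr\sigma(L-t\rI)_+\le\tr(\rho-t\sigma)_+$ for all $t\ge0$, and
in particular $\tr L\sigma\le1$;
\item[(c)] $\tr P_t\rho\ge1-\eps$ whenever $\eps\in(0,1)$ and
$t\ge2^{\sD(\rho\|\sigma)/\eps}$.
\end{enumerate}
\end{theorem}
For commuting states, the likelihood ratio has these properties with $1$ in
place of $16$. Other quantum likelihood ratios are designed to factorize
$\rho$ through $\sigma$~\cite{FY18}, or to reproduce the statistics of
binary tests by an auxiliary classical pair~\cite{Schmitt26}. The purpose of
$L$ is property~(a): truncating it at any level gives an operator
inequality.

To judge how good this observable is for a particular pair of states, we
consider the curve $\eps\mapsto\sS^\eps_\infty(\rho\|\sigma)$. Theorems~1
and~2 of~\cite{JN12} identify observational divergence, up to
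multiplicative and additive constants, with the area of the largest
rectangle under this curve. We identify the whole area.
\begin{theorem}
\label{thm-area}
Let $\rho,\sigma\in\rD(\cH)$ with
$\support(\rho)\subseteq\support(\sigma)$, and let $F=\sF(\rho,\sigma)$.
Then
\[
\sM(\rho\|\sigma)-(2-F)\log\mathrm e\quad\le\quad
\int_0^1\sS^\eps_\infty(\rho\|\sigma)\dd\eps\quad\le\quad
\sM(\rho\|\sigma)-(1-F)\log\mathrm e\enspace.
\]
The constants $2$ and $1$ are the best that hold in all dimensions, even
for commuting states.
\end{theorem}
The closest earlier result is~\cite[Theorem~21]{RLD25}, a form of Frenkel's
formula~\cite{Frenkel23}. It expresses the relative entropy $\sS$ as an
integral involving a different smooth quantity, the inverse of the function
$t\mapsto\tr(\rho-t\sigma)_+$. The area in Theorem~\ref{thm-area} can be
smaller than $\sS$ by an arbitrarily large amount (Section~\ref{sec-area}).
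As the curve is non-negative and non-increasing, the theorem also implies
$\sS^\eps_\infty\le\sM/\eps$. This is smaller than the bound
$(\sS+1)/\eps-\log(1/\eps)$ of~\cite[Corollary~20]{RLD25}.

Together, the last two theorems show that one projective measurement is, on
average, almost as good as unrestricted smoothing optimized separately for
each $\eps$.
\begin{corollary}
\label{cor-optimal}
In the setting of Theorem~\ref{thm-observable}, let $t_\eps$ be the least
$t$ with $\tr P_t\rho\ge1-\eps$, and let $\rho_\eps$ be $\rho$ conditioned
on $P_{t_\eps}$. The integrand below is non-negative, and
\[
\int_0^1\Big(\sS_\infty(\rho_\eps\|\sigma)-\sS^\eps_\infty(\rho\|\sigma)\Big)
\dd\eps\quad\le\quad4+3\log\mathrm e\quad<\quad9\enspace.
\]
\end{corollary}

We give two constructions of projections. The first
(Section~\ref{sec-hahn}) is an orthogonalization procedure. It proves
Theorem~\ref{thm-hahn}, and gives a short proof of the substate theorem
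that uses no duality. The second (Section~\ref{sec-graded}) counts
dimensions in the dyadic eigenspaces of $\sigma$. Its projections obey a
union bound, which allows us to nest them. We prove
Theorem~\ref{thm-area} and Corollary~\ref{cor-optimal} in
Section~\ref{sec-area}.

\section{A construction based on orthogonalization}
\label{sec-hahn}

We begin with a sufficient condition for $PAP\preceq B$. It says that $P$
is triangular with respect to the eigenbases of $A$ and $B$. The proof is a
standard device from complex interpolation.
\begin{lemma}
\label{lem-triangular}
Let $A=\sum_ir_i\density{a_i}$ and $B=\sum_js_j\density{b_j}$ be positive
semi-definite, where $(a_i)$ and $(b_j)$ are orthonormal bases. If a
projection $P$ satisfies $\bra{b_j}P\ket{a_i}=0$ whenever $s_j<r_i$, then
$PAP\preceq B$.
\end{lemma}
\begin{proof}
We take all powers of $A$ and $B$ on their supports. Let
$K=B^{-1/2}PA^{1/2}$. If $r_i>0$, then $Pa_i$ lies in the support of $B$,
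so $PA^{1/2}=B^{1/2}K$. The Cauchy probability measure
$\mathrm d\mu(x)=\frac{2\dd x}{\pi(1+4x^2)}$ has characteristic function
$y\mapsto\mathrm e^{-|y|/2}$. Thus, for $0<r\le s$,
\[
\sqrt{r/s}\quad=\quad\int(r/s)^{\complexi x}\dd\mu(x)\enspace.
\]
Comparing matrix entries in the two bases and using the hypothesis, we get
\[
K\quad=\quad\int B^{-\complexi x}PA^{\complexi x}\dd\mu(x)\enspace.
\]
Hence $\norm K\le1$, and $PAP=B^{1/2}KK^\dagger B^{1/2}\preceq B$.
\end{proof}

To meet this condition, we should discard from each $a_i$ its component
where $B$ is below $r_i$. Truncating eigenvectors in this manner and then
orthogonalizing is the idea behind Li's hypothesis test~\cite{Li14}. Here
we also have to control the part that is kept, which may be disturbed by
the vectors discarded at other steps. We avoid this by projecting each
$a_i$ onto a subspace that contains everything discarded, both before and
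after it.

\begin{proofof}{Theorem~\ref{thm-hahn}}
Let $a_1,\dots,a_n$ be an orthonormal eigenbasis of $A$, with eigenvalues
$r_1\ge\dots\ge r_n$. Let $\cF_i$ be the span of the eigenvectors of $B$
with eigenvalue less than $r_i$, so that $\cF_{i+1}\subseteq\cF_i$.
Starting from $\cW_0=\set0$, define for $i=1,\dots,n$
\[
\cU_i=\cF_i+\cW_{i-1}\enspace,\qquad
w_i=\text{the projection of $a_i$ onto $\cU_i$}\enspace,\qquad
\cW_i=\cW_{i-1}+\complex w_i\enspace.
\]
Let $Q$ be the projection onto $\cW\defeq\cW_n$, and let $P=\rI-Q$.

Both $\cF_{i+1}$ and $\cW_i$ lie in $\cU_i$, so
$\cU_{i+1}\subseteq\cU_i$. It follows that $w_j\in\cU_i$ for $j\ge i$, and
this holds for $j<i$ by definition. Therefore
\begin{equation}
\label{eq-contain}
\cW\quad\subseteq\quad\cU_i\qquad\text{for every }i\enspace.
\end{equation}
The vector $a_i-w_i$ is orthogonal to $\cU_i$, and hence to both $\cW$ and
$\cF_i$. As $w_i\in\cW$, we have $Pa_i=a_i-w_i\perp\cF_i$.
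Lemma~\ref{lem-triangular} now gives $PAP\preceq B$.

The codimension of $\cF_i$ in $\cU_i$ is at most $i-1$.
By~\eqref{eq-contain}, so is the codimension of $\cW\cap\cF_i$ in $\cW$.
Thus $(\cW\cap\cF_i)\oplus\cW^\perp$ has codimension at most $i-1$ in
$\cH$. Every vector $x$ in this subspace has $Qx\in\cF_i$, and so satisfies
$\bra xQBQ\ket x\le r_i\norm x^2$. The Courant--Fischer principle gives
$\lambda_i(QBQ)\le r_i$.
\end{proofof}

The case $\dim\cH=1$ shows that neither inequality in
Theorem~\ref{thm-hahn} can be improved by a constant factor. Moreover, the
two comparisons cannot both be made in the L\"owner order, even up to a
constant. Take $A=\mathrm{diag}(r^2,1)$ and $B=r\density+$, where $r>0$ and
$\ket+=(\ket0+\ket1)/\sqrt2$, and suppose that $PAP\preceq CB$ and
$QBQ\preceq CA$. The first inequality forces $P=\density+$ or $P=0$. In the
former case it gives $C\ge r/2$, and in the latter case the second
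inequality does.

Observational divergence enters our proofs only through the following
observation, which is a step in the proof of~\cite[Lemma~5]{JN12}.
\begin{lemma}
\label{lem-test}
Let $\eps\in(0,1)$, $\lambda=2^{\sD(\rho\|\sigma)/\eps}$, and let $M$ be a
test. If $\tr M\rho>\lambda\tr M\sigma$, then $\tr M\rho<\eps$.
Consequently, $\tr M\sigma\le\eps/\lambda$ implies $\tr M\rho\le\eps$.
\end{lemma}
\begin{proof}
If $\tr M\rho>\lambda\tr M\sigma$ and $\tr M\rho\ge\eps$, then
$\sD(\rho\|\sigma)>\eps\log\lambda$, a contradiction. A counterexample to
the second claim would satisfy both of these inequalities.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-projective}, second and third bounds}
For $\kappa>0$, apply Theorem~\ref{thm-hahn} to $A=\rho$ and
$B=\kappa\sigma$. We get
\[
P\rho P\preceq\kappa\sigma\qquad\text{and}\qquad\tr Q\sigma\le1/\kappa
\enspace.
\]
If $\kappa=2^{\sD(\rho\|\sigma)/\eps}/\eps$, then $\tr Q\rho\le\eps$ by
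Lemma~\ref{lem-test}. For the third bound, we measure $\set{P,Q}$. As
binary entropy is at most $1$, we have
$\sM(\rho\|\sigma)\ge(\tr Q\rho)\log\kappa-1$. So $\tr Q\rho\le\eps$ when
$\kappa=2^{(\sM(\rho\|\sigma)+1)/\eps}$.
\end{proofof}

\section{A construction based on counting dimensions}
\label{sec-graded}

In this section we prove the first bound in Theorem~\ref{thm-projective},
and then Theorem~\ref{thm-observable}. We work on the support of $\sigma$,
so that $\sigma\succ0$. The projection and the observable we construct may
be extended by zero on the kernel of $\sigma$.

For $k\ge0$, let $\cE_k$ be the span of the eigenvectors of $\sigma$ with
eigenvalue in $(2^{-k-1},2^{-k}]$. Let $\tilde\sigma$ act as $2^{-k}$ on
$\cE_k$, so that $\sigma\preceq\tilde\sigma\preceq2\sigma$. This is the
rounding used with pinching~\cite{TH13}, but we do not pinch $\rho$. Call a
projection \emph{graded\/} if it commutes with $\tilde\sigma$. Let
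$P^{(l)}$ be graded projections, and let $\Pi$ project onto the
intersection of their ranges. Then $\Pi$ is graded. As codimension is
subadditive under intersection within each $\cE_k$, we have the union bound
\begin{equation}
\label{eq-union}
\tr(\rI-\Pi)\tilde\sigma\quad\le\quad\sum_l\tr(\rI-P^{(l)})\tilde\sigma
\enspace.
\end{equation}

Let $X=\tilde\sigma^{-1/2}\rho\,\tilde\sigma^{-1/2}$, and let $X_k$ be its
compression to $\cH_k\defeq\cE_0\oplus\dots\oplus\cE_k$. For $t\ge0$, let
$n_k(t)$ be the number of eigenvalues of $X_k$ that exceed $t$, and define
\[
\nu(t)\quad\defeq\quad\sum_{k\ge0}2^{-k-1}\,n_k(t)\enspace.
\]
This function is non-increasing, and vanishes for $t\ge\norm X$. It takes
the place of the probability under $\sigma$ that the likelihood ratio
exceeds $t$. We first relate it to a test.
\begin{lemma}
\label{lem-nu}
For every $t\ge0$ there is a test $M_t$ with
\[
\tr M_t\sigma\le\nu(t)\qquad\text{and}\qquad
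\tr M_t\rho=t\,\nu(t)+\int_t^\infty\nu(s)\dd s\enspace.
\]
In particular, $\int_t^\infty\nu(s)\dd s\le\tr(\rho-t\sigma)_+$.
\end{lemma}
\begin{proof}
Let $N_k=\set{X_k>t}$, viewed as a projection on $\cH$ with range in
$\cH_k$, and let $N=\sum_{k\ge0}2^{-k-1}N_k$. Replacing each $N_k$ by the
projection onto $\cH_k$ turns this sum into $\tilde\sigma$. So
$N\preceq\tilde\sigma$, and
$M_t\defeq\tilde\sigma^{-1/2}N\tilde\sigma^{-1/2}$ is a test. We have
$\tr M_t\sigma\le\tr M_t\tilde\sigma=\nu(t)$ and $\tr M_t\rho=\tr NX$. The
formula for $\tr M_t\rho$ follows from
$\tr N_kX=t\,n_k(t)+\int_t^\infty n_k(s)\dd s$. The last claim holds because
$\tr M_t(\rho-t\sigma)\le\tr(\rho-t\sigma)_+$.
\end{proof}

Say that a subspace is \emph{non-positive\/} for a Hermitian operator $H$
if $\bra xH\ket x\le0$ for all its vectors $x$. The next lemma is a
standard fact about indefinite inner products~\cite{Bognar74}. We include
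the short proof.
\begin{lemma}
\label{lem-extend}
If $H$ has $m$ positive eigenvalues, every non-positive subspace for $H$ is
contained in a non-positive subspace of codimension $m$.
\end{lemma}
\begin{proof}
Write $H=G_1^2\oplus(-G_2^2)$ on $\cK_1\oplus\cK_2$, with $G_1\succ0$,
$G_2\succeq0$, and $\dim\cK_1=m$. Every vector $(x_1,x_2)$ of the given
subspace satisfies $\norm{G_1x_1}\le\norm{G_2x_2}$. So
$G_2x_2\mapsto G_1x_1$ is a well-defined linear contraction on a subspace
of $\cK_2$. Extend it by zero on the orthogonal complement, to get a
contraction $C:\cK_2\to\cK_1$. The subspace
$\set{(G_1^{-1}CG_2y,\,y):y\in\cK_2}$ has the required properties.
\end{proof}

We apply this lemma to the spaces $\cH_0,\cH_1,\dots$ in turn. The
inequality $X\preceq t\rI$ is preserved exactly at each step, so there is
no loss that grows with the number of steps.
\begin{lemma}
\label{lem-graded}
For every $t>0$ there is a graded projection $P$ with
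$\tr(\rI-P)\tilde\sigma\le2\nu(t)$, such that every graded projection
$R\preceq P$ satisfies $R\rho R\preceq2t\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-extend} and induction, there are subspaces
$\cZ_0\subseteq\cZ_1\subseteq\cdots$ such that $\cZ_k\subseteq\cH_k$ is
non-positive for $X_k-t\rI$ and has codimension $n_k(t)$ in $\cH_k$. Let
$P$ project onto $\bigoplus_k(\cZ_k\cap\cE_k)$. The codimension of
$\cZ_k\cap\cE_k$ in $\cE_k$ is at most $n_k(t)$, so
\[
\tr(\rI-P)\tilde\sigma\quad\le\quad\sum_{k\ge0}2^{-k}n_k(t)\quad=\quad2\nu(t)
\enspace.
\]
The range of $P$ lies in $\cZ_k$ for any $k$ with $\cH_k=\cH$. It is
therefore non-positive for $X-t\rI$. For a graded $R\preceq P$, we conclude
that
$R\rho R=\tilde\sigma^{1/2}RXR\,\tilde\sigma^{1/2}\preceq t\tilde\sigma
\preceq2t\sigma$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-projective}, first bound}
Let $\lambda=2^{\sD(\rho\|\sigma)/\eps}$, and take $P$ from
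Lemma~\ref{lem-graded} with $t=2\lambda$. Then
$P\rho P\preceq4\lambda\sigma$. If $\nu(t)=0$, then $P=\rI$ and we are
done. Otherwise, Lemma~\ref{lem-nu} gives
\[
\tr M_t\rho\quad\ge\quad2\lambda\,\nu(t)\quad>\quad\lambda\tr M_t\sigma
\enspace.
\]
By Lemma~\ref{lem-test}, $2\lambda\nu(t)<\eps$. Hence
$\tr(\rI-P)\sigma\le2\nu(t)<\eps/\lambda$, and a second application of that
lemma gives $\tr(\rI-P)\rho\le\eps$.
\end{proofof}

The projections given by Lemma~\ref{lem-graded} for different $t$ need not
commute. We make them nested by taking intersections along a geometric
sequence of thresholds.

\begin{proofof}{Theorem~\ref{thm-observable}}
For each integer $l$, let $P^{(l)}$ be the projection from
Lemma~\ref{lem-graded} for the threshold $2^{l+3}$. Let $\Pi_m$ project
onto the intersection of the ranges of the $P^{(l)}$ with $l\ge m$. The
$\Pi_m$ are graded, increase with $m$, and equal $\rI$ for large $m$.
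Define
\[
L\quad\defeq\quad\sum_{m\in\mathbb Z}2^m\,(\Pi_m-\Pi_{m-1})\enspace,
\]
a sum with finitely many non-zero terms.

(a) If $2^m\le t<2^{m+1}$, then $P_t=\Pi_m\preceq P^{(m)}$, so
$P_t\rho P_t\preceq2^{m+4}\sigma\preceq16t\sigma$. The case $t=0$ follows
since $P_0=P_t$ for all sufficiently small $t>0$.

(b) By~\eqref{eq-union}, for $s>0$ we have
$\tr(\rI-P_s)\sigma\le2\sum_{l:\,2^{l+1}>s}\nu(2^{l+3})$. Integrating, and
using the monotonicity of $\nu$,
\begin{align*}
\tr\sigma(L-t\rI)_+\quad&=\quad\int_t^\infty\tr(\rI-P_s)\sigma\dd s
\quad\le\quad\sum_{l:\,2^{l+1}>t}2^{l+2}\,\nu(2^{l+3})\\
&\le\quad\sum_{l:\,2^{l+1}>t}\;\int_{2^{l+2}}^{2^{l+3}}\nu(s)\dd s
\quad\le\quad\int_t^\infty\nu(s)\dd s\enspace.
\end{align*}
Lemma~\ref{lem-nu} bounds this by $\tr(\rho-t\sigma)_+$.

(c) Let $\lambda=2^{\sD(\rho\|\sigma)/\eps}$, $Q=\set{L>\lambda}$, and
$b=\tr Q\sigma$. It suffices to show that $\tr Q\rho\le\eps$, and we may
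assume that $b>0$. The function
\[
\phi(y)\quad\defeq\quad\max\set{\tr M\rho\;:\;M\text{ a test},\
\tr M\sigma\le y}
\]
is concave and non-decreasing on $[0,\infty)$, so it has a supporting line
at $b$ with some slope $\mu\ge0$. Every test $M$ then satisfies
$\tr M(\rho-\mu\sigma)\le\phi(b)-\mu b$. By part~(b),
\[
(\lambda-\mu)b\;<\;\tr\sigma Q(L-\mu\rI)\;\le\;\tr\sigma(L-\mu\rI)_+
\;\le\;\tr(\rho-\mu\sigma)_+\;\le\;\phi(b)-\mu b\enspace.
\]
Thus $\phi(b)>\lambda b$. Applying Lemma~\ref{lem-test} to a test that
attains $\phi(b)$, we get $\tr Q\rho\le\phi(b)<\eps$.
\end{proofof}

The conclusions of Lemma~\ref{lem-test} also hold for $\lambda=\eps/\beta$,
where $\beta$ is the least value of $\tr M\sigma$ over tests with
$\tr M\rho\ge\eps$. To see this, scale any such test down until
$\tr M\rho=\eps$. We may therefore replace $2^{\sD(\rho\|\sigma)/\eps}$ by
$\eps/\beta$ in Theorems~\ref{thm-projective} and~\ref{thm-observable}.
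This is the hypothesis testing bound that~\cite[Theorem~12]{RLD25} gives
for unrestricted smoothing.

We do not know the best constants in these two theorems. The following
shows that they exceed $1$, and that graded projections cannot be replaced
by ones that commute with $\sigma$.
\begin{proposition}
\label{prop-limits}
\begin{enumerate}
\item[(i)] There are states $\rho,\sigma$ of full rank and $\eps\in(0,1)$
for which no projection $P$ satisfies both $\tr P\rho\ge1-\eps$ and
$P\rho P\preceq\frac1{1-\eps}2^{\sD(\rho\|\sigma)/\eps}\sigma$.
\item[(ii)] For each $n\ge2$ there are states on $\complex^n$ with
$\sS(\rho\|\sigma)\le1$ such that if a projection $P$ commutes with
$\sigma$, $\tr P\rho\ge3/4$, and $P\rho P\preceq\kappa\sigma$, then
$\kappa\ge n/(4\log2n)$.
\item[(iii)] Suppose $L\succeq0$, $\tr L\sigma\le1$, and
$P_t=\set{L\le t}$ satisfies $P_t\rho P_t\preceq t\sigma$ for all $t\ge0$.
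Then $\rho$ and $\sigma$ commute.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sigma_0$ be a diagonal state on $\complex^n$ with distinct
eigenvalues in $[1/(2n),2/n]$, and let $u=(1,\dots,1)/\sqrt n$.

(i) Take $n=24$, $H=\density u-\rI/n$, and $\rho_\eta=\sigma_0+\eta H$ for
small $\eta>0$. If a test has probabilities $a>b$ under $\rho_\eta$ and
$\sigma_0$, then $a\ln(a/b)\le(a/b)(a-b)\le(1+2n\eta)\eta$. So
$2^{4\sD(\rho_\eta\|\sigma_0)}\le1+5\eta$ for small $\eta$. We claim that
for all sufficiently small $\eta$, no projection satisfies
\begin{equation}
\label{eq-impossible}
\tr P\rho_\eta\ge3/4\qquad\text{and}\qquad
P\rho_\eta P\preceq(1+5\eta)\sigma_0\enspace.
\end{equation}
Compressing the second inequality by $P$ gives $PHP\preceq5P\sigma_0P$, and
hence $\norm{Pu}^2\le11/24$. If the claim fails, a limit $P$ of such
projections as $\eta\to0$ obeys this bound, along with
$\tr P\sigma_0\ge3/4$ and $G\defeq\sigma_0-P\sigma_0P\succeq0$. Since
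$PGP=0$, we have $GP=0$. So $P$ commutes with $\sigma_0$ and is diagonal.
Its rank is at least $n/2$, so $\norm{Pu}^2\ge1/2$, a contradiction.

Fix such an $\eta$. For $\gamma\in(0,1)$, consider the states
$\rho=\gamma\rho_\eta\oplus(1-\gamma)$ and
$\sigma=\gamma\sigma_0\oplus(1-\gamma)$ on $\complex^{n+1}$, and let
$\eps=\gamma/4$. The log-sum inequality gives
$\sD(\rho\|\sigma)\le\gamma\,\sD(\rho_\eta\|\sigma_0)$. If a projection $P$
satisfies the two conditions in~(i), its upper left $n\times n$ block $C$
satisfies $\tr C\rho_\eta\ge3/4$ and
$C\rho_\eta C\preceq\frac{1+5\eta}{1-\eps}\sigma_0$. Its last diagonal
entry is at least $1-\eps/(1-\gamma)$. If such projections existed for
arbitrarily small $\gamma$, a limit point would be block diagonal, and its
first block would be a projection satisfying~\eqref{eq-impossible}.

(ii) Take $\sigma=\sigma_0$ and $\rho=(1-\delta)\sigma_0+\delta\density u$,
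with $\delta=1/\log2n$. By convexity, $\sS(\rho\|\sigma)\le1$. The
projection $P$ is diagonal and has rank at least $n/2$. Thus
$\delta/2\le\norm{P\rho P}\le2\kappa/n$.

(iii) For each eigenvalue $t$ of $L$, let $R_t$ be the eigenprojection and
$G_t=t\sigma-P_t\rho P_t\succeq0$. Since
$\sum_t\tr R_tG_t=\tr L\sigma-1\le0$, we have $G_tR_t=0$, that is,
$t\sigma R_t=P_t\rho R_t$. This gives $R_s\sigma R_t=0$ for $s>t>0$. As
$P_0\rho=0$, it also gives $P_0\sigma R_t=0$ for $t>0$. So $\sigma$
commutes with $L$. Finally, $R_s\rho R_t=tR_s\sigma R_t$ for $s\le t$,
which means that $\rho=L\sigma$.
\end{proof}

\section{The area under the substate curve}
\label{sec-area}

We again assume that $\sigma\succ0$. Let $F=\sF(\rho,\sigma)>0$ and
$T=2^{\sS_\infty(\rho\|\sigma)}$, and let $m=\sM(\rho\|\sigma)\ln2$ be the
measured relative entropy in natural units. For $t>0$ and $\eps\in(0,1)$,
define
\[
f(t)\defeq\max\set{\sF(\rho,\tau):0\preceq\tau\preceq t\sigma,\ \tr\tau\le1}
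\enspace,\qquad
\kappa(\eps)\defeq\min\set{t:f(t)\ge1-\eps}\enspace.
\]
Both optima are attained, by compactness. The function $f$ is
non-decreasing, and equals $1$ for $t\ge T$. As fidelity is monotone and
homogeneous in $\tau$, we have $f(t)=tF$ for $t\le1$. For $t\ge1$, we may
move $\tau$ towards $t\sigma$ until it has unit trace. So in this range
$\sS^\eps_\infty(\rho\|\sigma)>\log t$ if and only if $f(t)<1-\eps$.
Exchanging the order of integration, we get
\begin{equation}
\label{eq-J}
J\quad\defeq\quad\int_0^1\ln\kappa(\eps)\dd\eps\quad=\quad
\ln T-\int_0^T\frac{f(t)}t\dd t\enspace,
\end{equation}
and
\[
\ln2\int_0^1\sS^\eps_\infty(\rho\|\sigma)\dd\eps\quad=\quad
\int_1^T\frac{1-f(t)}t\dd t\quad=\quad J+F\enspace.
\]
The inequalities in Theorem~\ref{thm-area} thus read $m-2\le J\le m-1$.

For the upper bound we pass to a dual problem, as in~\cite{JN12}. Let
\[
\cY\quad\defeq\quad\set{Y\succ0\;:\;\tr\rho\,Y^{-1}\le1}\enspace.
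\]
The inverse is operator convex and operator decreasing. So $\cY$ is convex,
and $Y'\succeq Y\in\cY$ implies $Y'\in\cY$. Alberti's
theorem~\cite{Alberti83,Watrous18} states that
$\sF(\rho,\tau)=\inf_{Y\in\cY}\tr Y\tau$ for all $\tau\succeq0$.
\begin{lemma}
\label{lem-dual}
For every $\eta>0$ there are step functions $c_t\ge0$ and $Z_t\succeq0$ of
$t\in(0,T]$, with $c_t=0$ for $t\le1$, such that for all $t$,
\[
c_t\rI+Z_t\in\cY\qquad\text{and}\qquad
c_t+t\tr Z_t\sigma\le(1+\eta)^2f(t)\enspace.
\]
\end{lemma}
\begin{proof}
For $t\le1$, use a fixed $Z\in\cY$ with $\tr Z\sigma\le(1+\eta)F$. Now fix
$t\ge1$. The operators $\tau$ in the definition of $f(t)$ form a compact
convex set, $\cY$ is convex, and $\tr Y\tau$ is bilinear. The minimax
theorem~\cite{Sion58} gives $f(t)=\inf_{Y\in\cY}\max_\tau\tr Y\tau$. The
inner maximum is a strictly feasible semi-definite program, so it equals
the value of its dual,
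\[
\min\set{c+t\tr Z\sigma\;:\;c\ge0,\ Z\succeq0,\ c\rI+Z\succeq Y}\enspace.
\]
Hence some pair $c\ge0$, $Z\succeq0$ has $c\rI+Z\in\cY$ and
$c+t\tr Z\sigma\le(1+\eta)f(t)$. Since $f$ is non-decreasing, this pair
meets the requirements of the lemma on all of $[t,(1+\eta)t]$. Finitely
many such intervals cover $[1,T]$.
\end{proof}

The operators $Z_t$ need not commute, so each suggests a different
measurement. We show that measuring their integral does well for all $t$
together.
\begin{lemma}
\label{lem-upper}
$J\le m-1$.
\end{lemma}
\begin{proof}
With $c_t,Z_t$ as in Lemma~\ref{lem-dual}, let
$\omega=\int_0^TZ_t\dd t\succ0$ and $v(t)=\int_0^tc_s\dd s$. For
$0<t\le T$,
\[
\frac{v(t)\rI+\omega}t\quad\succeq\quad\frac1t\int_0^t(c_s\rI+Z_s)\dd s
\quad\in\quad\cY\enspace,
\]
and so $\tr\rho\,(v(t)\rI+\omega)^{-1}\le1/t$. Let
$g(t)=\tr\rho\ln(v(t)\rI+\omega)$. This function is continuous on $[0,T]$,
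and $g'(t)\le c_t/t$ at all but finitely many points. By Jensen's
inequality, $g(T)\ge-\ln\tr\rho\,(v(T)\rI+\omega)^{-1}\ge\ln T$. Therefore,
\[
\tr\rho\ln\omega-\tr\omega\sigma\;\;\ge\;\;
\ln T-\int_0^T\frac{c_t+t\tr Z_t\sigma}t\dd t\;\;\ge\;\;
\ln T-(1+\eta)^2\int_0^T\frac{f(t)}t\dd t\enspace.
\]
The left side is at most $m-1$. This is the easy half of the variational
formula for measured relative entropy~\cite{BFT17}. Indeed, let $w_i$ be
the eigenvalues of $\omega$, and let $p,q$ be the distributions obtained by
measuring $\rho,\sigma$ in its eigenbasis. We sum the inequalities
$p_i\ln w_i-w_iq_i\le p_i\ln(p_i/q_i)-p_i$ over $i$. Letting $\eta\to0$ and
using~\eqref{eq-J} completes the proof.
\end{proof}

The lower bound reduces to a classical calculation.
\begin{lemma}
\label{lem-lower}
$J\ge m-2$.
\end{lemma}
\begin{proof}
Fix a POVM, with outcome distributions $p,q$ on $\rho,\sigma$. Given
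$\eps$, let $\tau$ attain $f(\kappa(\eps))$, and let $p'$ be its vector of
outcome weights. Then $p'_i\le\kappa(\eps)q_i$ and $\sum_ip'_i\le1$. By the
monotonicity of fidelity, $\sum_i\sqrt{p_ip'_i}\ge\sqrt{1-\eps}$. With
$x=(1-\eps)\kappa(\eps)$, it follows that
\begin{equation}
\label{eq-tail}
\sum_i\big(\sqrt{p_i}-\sqrt{xq_i}\,\big)_+^2\quad\le\quad
\sum_i\Big(\sqrt{p_i}-\sqrt{(1-\eps)p'_i}\,\Big)^2\quad\le\quad\eps\enspace.
\end{equation}
Let $\ell=p_i/q_i$, with $i$ drawn from $p$. Let $U$ be an independent
random variable in $[0,1]$ with $\Pr[U>y]=(1-\sqrt y)^2$, so that
$\mathbb E\ln U=-\int_0^1(2\sqrt y-y)\dd y/y=-3$. The left side
of~\eqref{eq-tail} equals $\Pr[\ell U>x]$. Thus $(1-\eps)\kappa(\eps)$ is
at least the $(1-\eps)$-quantile of $\ell U$. Taking logarithms and
integrating over $\eps$,
\[
J-1\quad\ge\quad\mathbb E\ln(\ell U)\quad=\quad
\sum_ip_i\ln\frac{p_i}{q_i}-3\enspace.
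\]
We now take the supremum over POVMs.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-area}}
Lemmas~\ref{lem-upper} and~\ref{lem-lower} give the inequalities, and it
remains to show that they are tight. Let $\rho=\sigma_\Pi$ for a non-zero
projection $\Pi$ commuting with $\sigma$. Then $F=\tr\Pi\sigma=1/T$,
$m=\ln T$, and $f(t)=t/T$ for $t\le T$. So $J=m-1$.

For the lower bound, take commuting states given by the uniform
distribution $p$ on $\set{1,\dots,N}$ and by $q_i\propto K^{-i}$, where
$K>1$. Write $\eps=(N-k+y)/N$ with $k\in\set{1,\dots,N}$ and $y\in[0,1)$,
and let $z=(1-\sqrt y)^2$. The vector
\[
\xi\quad=\quad\frac1{\sqrt N}\,(1,\dots,1,\sqrt z,0,\dots,0)\enspace,
\]
with $\sqrt z$ in position $k$, is at squared distance $\eps$ from the unit
vector $\sqrt p$. So the distribution $(\xi_i^2/\norm\xi^2)$ has fidelity
at least $1-\eps$ with $p$, and
\[
\kappa(\eps)\quad\le\quad\frac{p_k}{q_k}\cdot\max\set{z,1/K}\cdot
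\frac N{k-1+z}\enspace.
\]
We integrate the logarithms of the three factors over $\eps$. The first
gives $m$. The second tends to $\int_0^1\ln z\dd y=-3$ as $K\to\infty$. The
third gives at most
\[
\frac{\ln N+3}N+\frac1N\sum_{j=1}^{N-1}\ln\frac Nj\quad\le\quad
1+\frac{\ln N+3}N\enspace.
\]
Hence $J-m$ comes arbitrarily close to $-2$.
\end{proofof}

The lower bound fails with $\sS$ in place of $\sM$, whatever the constant.
Let $\rho$ be the uniform superposition on $\complex^N$, and let $\sigma$
be diagonal with entries $s_k\propto2^{-k}$, so that
$\sS(\rho\|\sigma)=\frac1N\sum_k\log(1/s_k)$. The projection $P$ onto the
first $k$ coordinates has $\tr P\rho=k/N$ and
$P\rho P\preceq\big(\frac1N\sum_{j\le k}s_j^{-1}\big)\sigma\preceq
\frac2{Ns_k}\sigma$. Taking $k=\lceil(1-\eps)N\rceil$, we see that the area
is at most $\sS(\rho\|\sigma)-\log N+1+\log\mathrm e$.

Finally, we compare the observable $L$ with optimal smoothing.

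\begin{proofof}{Corollary~\ref{cor-optimal}}
The integrand is non-negative as $\sF(\rho,\rho_\eps)\ge1-\eps$. By
Theorem~\ref{thm-observable}(a), we have
$\rho_\eps\preceq\frac{16t_\eps}{1-\eps}\sigma$, and $\rho$ has no weight on
the kernel of $L$. Let $p_t,q_t$ be the probabilities of the outcome $t$
when $L$ is measured on $\rho,\sigma$. For uniformly random $\eps$, the
quantile $t_\eps$ has distribution $p$. By Jensen's inequality and
$\tr L\sigma\le1$,
\[
\int_0^1\log t_\eps\dd\eps\;\;=\;\;\sum_tp_t\log t\;\;\le\;\;
\sum_tp_t\log\frac{p_t}{q_t}+\log\sum_tt\,q_t\;\;\le\;\;\sM(\rho\|\sigma)
\enspace.
\]
So $\int_0^1\sS_\infty(\rho_\eps\|\sigma)\dd\eps\le\sM(\rho\|\sigma)+4+
\log\mathrm e$. Subtracting the lower bound in Theorem~\ref{thm-area} gives
the result.
\end{proofof}

\section{Conclusion}

The classical substate theorem is proved by conditioning on a sublevel set
of the likelihood ratio. We showed that for finite dimensional quantum
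states this description remains valid up to an absolute constant factor,
with the likelihood ratio replaced by an observable on the same Hilbert
space. We also showed that the area under the curve
$\eps\mapsto\sS^\eps_\infty$ is the measured relative entropy, to within
sharp additive constants.

Two questions remain. The best constants in Theorems~\ref{thm-projective}
and~\ref{thm-observable} lie in $(1,4]$ and $(1,16]$, respectively, and we
have not determined them. In addition, both constructions count eigenvectors.
We do not know whether a substate can be obtained by conditioning for
normal states on an arbitrary von Neumann algebra.

\end{document}
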